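\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcB}{\mathcal B}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcI}{\mathcal I}
\newcommand{\mcU}{\mathcal U}
\newcommand{\vv}{\mathbf v}
\newcommand{\ett}{\mathbf 1}
\newcommand{\cadlag}{c\`adl\`ag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
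\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Iterated Logarithm Thresholds for the Existence of a Value\\ in Non-Markovian Impulse Control Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a zero-sum game in which one player uses feedback impulse controls with a fixed cost. The other controls, in the strong formulation, the volatility of a driftless path-dependent stochastic differential equation. The volatility is bounded, Lipschitz in the path and continuous in the control. The costs are bounded and only Borel measurable in the interventions. Their modulus of continuity in the path may deteriorate by a factor $L(t)$ when the first intervention occurs at time $t$.

We find the critical growth of $L$ as $t\downarrow0$. Against \cadlag{} controls, the game has a value if $L(t)=o(1/\sqrt{t\log\log(1/t)})$. Against all progressively measurable controls, and under uniform ellipticity, it has a value if $L(t)=o(\sqrt{\log\log(1/t)/t})$. Two-dimensional, uniformly elliptic examples show that neither $o$ can be replaced by $O$.

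The second example is built on Tsirelson's equation. It also shows that the stochastic differential game in Section~6 of Perninge's paper (arXiv:2206.14785, June 2022) can fail to have a value under the assumptions stated there. We give a condition on the jumps that restores the value, and under which the $L^2$-Lipschitz assumption of that paper is not needed.
\end{abstract}

\section{Introduction}

We ask how much regularity is needed for the minimax identity
\begin{align}\label{eq:game}
\inf_{u}\sup_{\alpha}J(u,\alpha)=\sup_{S}\inf_{u}J(u,S(u)),\qquad
J(u,\alpha)=\E\Big[\varphi(X,u)+\sum_{j=1}^Nc(X,[u]_j)\Big].
\end{align}
Here $u=(\tau_j,\beta_j)_{j=1}^N$ is an impulse control in feedback form and $[u]_j$ denotes its first $j$ interventions. The process $\alpha$ is adapted to a Brownian motion and determines the volatility of the martingale $X$. It is chosen by an adversary, called nature, and $S$ ranges over her non-anticipative strategies. The cost $c$ is bounded away from zero.

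Perninge \cite{P22} proved an identity of this kind for a general family of nonlinear expectations. He assumes that, for each fixed number of interventions, $\varphi$ and $c$ are uniformly continuous jointly in the path and in the times and sizes of the interventions. He then applies the result to impulsively controlled path-dependent stochastic differential equations (SDEs). There, continuity in the intervention times is obtained from an $L^2$-Lipschitz condition on the volatility.

We show that, for SDEs, the two kinds of continuity play different roles. Continuity in the interventions can be dropped altogether. Uniform continuity in the path can be relaxed only to a limited extent, even near a single instant. To measure this, suppose that the costs have a modulus of the form $\rho(L(t)\|\omega-\omega'\|)$ when the first intervention is made at time $t$. For small $t$, put
\begin{align}\label{eq:rates}
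L_-(t):=\frac{1}{\sqrt{t\log\log(1/t)}},\qquad L_+(t):=\sqrt{\frac{\log\log(1/t)}{t}}.
\end{align}
These are the normalizations in the laws of the iterated logarithm of Khinchin and of Chung \cite{Chung}, respectively. Throughout, the data are bounded, and the volatility is Lipschitz in the path and continuous in the control (Assumption~\ref{ass:H}). We make three contributions.

First, we construct games without a value (Theorem~\ref{thm:sharp}). One has $L=L_-$, and nature uses \cadlag{} controls, as in \cite{P22}. The other has $L=L_+$, and nature may use all progressively measurable controls. In both, $0\le\varphi\le1$, the lower value is at most $\eps$ and the upper value is at least $1-\eps$.

Second, we prove that these are exactly the critical rates. Against \cadlag{} controls, the game has a value whenever $L=o(L_-)$ (Theorem~\ref{thm:K}). Against progressively measurable controls, a uniformly elliptic game has a value whenever $L=o(L_+)$ (Theorem~\ref{thm:C}).

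Third, we show that the game in \cite[Section~6]{P22} need not have a value under the assumptions made there (Theorem~\ref{thm:counter}). Those assumptions require the jump map to be Lipschitz only among paths with equally many jumps, so an impulse of size zero can create a discontinuity. The abstract results of \cite{P22} are not contradicted. If the jump times produced by given interventions do not depend on the path, then the game has a value, with no $L^2$-Lipschitz, positivity or invertibility condition on the volatility (Theorem~\ref{thm:repair}). All references to \cite{P22} are to the arXiv version of June 2022.

In the examples, nature is subjected to a sequence of tests that accumulate at time zero. The impulse player wins by intervening shortly after a failed test. Nature can pass all tests after any given positive time with high probability, which defeats every fixed impulse control. Passing all of them, however, would amount to solving a Tsirelson equation in the Brownian filtration. Every fixed control therefore fails infinitely often. Below Chung's rate, the tests cannot be accurate enough at all scales, and there are infinitely many time windows in which nature may forget the past.\\

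\textbf{Related literature} For a single stopping decision, the existence of a value under volatility uncertainty is due to Nutz and Zhang \cite{NZ} and Bayraktar and Yao \cite{BY}. Degenerate path-dependent diffusions were recently treated in \cite{P26a}, and feedback stopping rules in its companion \cite{P26b}. In \cite{NZ,BY,P26a}, as in \cite{P22}, the modulus of the reward in the path is uniform in time, which corresponds to bounded $L$. We are not aware of an earlier critical rate for such a modulus.

Other pathologies of the strong formulation are known. Buckdahn's example, reported in \cite{PZ}, is a game without a value in which both players use open-loop controls. Barlow's equation \cite{Barlow} is used in \cite{WZ,PTZ} to show that optimal strong controls and saddle points may fail to exist. Cox and Robinson \cite{CR} find equations of Tsirelson type in a problem of martingale control. In our examples, the absence of a strong solution destroys the value itself, although each player may react to the other. The underlying equation is the discrete-time version, studied by Yor \cite{Yor}, of Tsirelson's example \cite{Ts}.

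In the positive results, we borrow the truncation of the number of interventions from \cite{P22}, and backward induction over finitely many dates from \cite{NZ,P22}.\\

\textbf{Outline} Section~\ref{sec:prel} describes the game and Section~\ref{sec:no} contains the two examples. Sections~\ref{sec:K} and~\ref{sec:C} prove that there is a value below the two critical rates. Section~\ref{sec:sdg} treats the game of \cite[Section~6]{P22}.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

The horizon is normalized to $1$.
\begin{itemize}
\item $\Omega$ is the space of continuous paths $\omega:[0,1]\to\R^d$ with $\omega_0=0$, and $\|\omega\|_t:=\sup_{s\le t}|\omega_s|$. The canonical process $B$ is a Brownian motion under $\Prob$. Its raw filtration is $(\mcF_t)$, and its augmented filtration is $(\mcG_t)$.
\item A \emph{stopping rule} is a $[0,1]$-valued $(\mcF_t)$-stopping time. A \emph{stopping time} is a $[0,1]$-valued $(\mcG_t)$-stopping time.
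\item $U\subset\R^d$ is compact, $A\subset\R^d$ is bounded and Borel, and both are non-empty. We fix $a_0\in A$.
\item $D^\kappa$ consists of the lists $\vv=(t_j,b_j)_{j=1}^\kappa$ with $0\le t_1\le\dots\le t_\kappa<1$ and $b_j\in U$. We put $D^0=\{\emptyset\}$, $t_0=0$ and $\mcD=\bigcup_\kappa D^\kappa$. Appending $(t,b)$ to $\vv$ gives $\vv\circ(t,b)$.
\item $\mcU$ consists of the sequences $u=(\tau_j,\beta_j)_{j\ge1}$ in which the stopping rules $\tau_j$ are non-decreasing and tend to $1$ on every path, and $\beta_j$ is $U$-valued and $\mcF_{\tau_j}$-measurable. The interventions of $u$ are the pairs with $\tau_j<1$, and $N$ is their number.
\item $[u]_j$ is the list of the first $j\wedge N$ interventions. The list of those made in $[0,t]$ is $u_t$, and that of those made in $[0,t)$ is $u_{t-}$. The control without interventions is also written $\emptyset$.
\item $\mcA$ is the set of $A$-valued $(\mcG_t)$-progressively measurable processes, and $\mcA_c$ is the subset of \cadlag{} ones.
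\item A \emph{modulus} is a bounded, continuous, concave, non-decreasing function $\rho:\R_+\to\R_+$ with $\rho(0)=0$.
\item $L_\pm$ are given by \eqref{eq:rates} on $(0,e^{-e}]$ and are constant on $[e^{-e},1]$. Both are non-increasing.
\end{itemize}
Matrices carry the Frobenius norm, and $C$ is a constant that may change from line to line.

\subsection{Assumptions}

Let $L:(0,1]\to[1,\infty)$ be non-increasing. For $\vv\in\mcD$ we put $L(\vv):=L(t_1)$, except that $L(\vv):=1$ if $\vv=\emptyset$ or $t_1=0$.

\begin{ass}[with rate $L$]\label{ass:H}
The maps $\sigma:[0,1]\times\Omega\times\mcD\times A\to\R^{d\times d}$ and $\varphi,c:\Omega\times\mcD\to\R$ are Borel and bounded in norm by a constant $C_0$. The map $\sigma$ is continuous in its last variable, and $c\ge\delta$ for a constant $\delta>0$. For each $\kappa$ there are a constant $K_\kappa$ and a modulus $\rho_\kappa$ such that, for all $\vv\in D^\kappa$ and all $t,\omega,\omega',a$,
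\begin{align*}
|\sigma(t,\omega,\vv,a)-\sigma(t,\omega',\vv,a)|&\le K_\kappa\|\omega-\omega'\|_t,\\
|\varphi(\omega,\vv)-\varphi(\omega',\vv)|&\le\rho_\kappa\big(L(\vv)\|\omega-\omega'\|_1\big),\\
|c(\omega,\vv)-c(\omega',\vv)|&\le\rho_\kappa\big(L(\vv)\|\omega-\omega'\|_{t_\kappa}\big).
\end{align*}
\end{ass}

No continuity in $t$ or $\vv$ is required. Constant factors in $L$ can be absorbed by the moduli, so only the order of growth of $L$ at zero matters.

\subsection{The game}

For $(u,\alpha)\in\mcU\times\mcA$, the state $X=X^{u,\alpha}$ solves
\begin{align*}
X_t=\int_0^t\sigma(s,X,u_s(X),\alpha_s)\,dB_s .
\end{align*}
There is a unique strong solution, obtained by solving a Lipschitz equation from each intervention to the next. Indeed, since $\sigma$ is bounded, the resulting path extends continuously to the limit of the intervention times. By Galmarino's test and the definition of $\mcU$, this limit is $1$. We define $J(u,\alpha)$ by \eqref{eq:game}, with $u$ evaluated along $X$ and with total cost $+\infty$ on $\{N=\infty\}$.

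\begin{defn}\label{def:strat}
Let $\mcB\in\{\mcA,\mcA_c\}$. A map $S:\mcU\to\mcB$ is a \emph{strategy} if the laws of $X^{u,S(u)}$ and $X^{\tilde u,S(\tilde u)}$ agree on $\mcF_\tau$ whenever $\tau$ is a stopping rule with $u_{\tau-}=\tilde u_{\tau-}$. The upper and lower values are
\begin{align*}
V^+(\mcB):=\inf_{u\in\mcU}\sup_{\alpha\in\mcB}J(u,\alpha),\qquad V^-(\mcB):=\sup_{S}\inf_{u\in\mcU}J(u,S(u)).
\end{align*}
\end{defn}

This is the notion of non-anticipativity in \cite[Definition~2.3]{P22}. A more restrictive notion can only decrease $V^-$, so our examples apply to it as well. The strategies that we construct in the positive results use only the Brownian path and the interventions made so far. Note that $V^-(\mcB)\le V^+(\mcB)$ and $V^\pm(\mcA_c)\le V^\pm(\mcA)$.

\subsection{The nonlinear expectations between interventions}

Let $X^{s,\omega,\vv,\alpha}$ equal $\omega$ on $[0,s]$ and solve $dX_t=\sigma(t,X,\vv,\alpha_t)dB_t$ on $[s,1]$. For bounded, uniformly continuous $f:\Omega\to\R$, put
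\begin{align*}
\mcE^\vv_s[f](\omega):=\sup_{\alpha\in\mcA}\E\big[f(X^{s,\omega,\vv,\alpha})\big].
\end{align*}
We use four standard facts about controlled Lipschitz SDEs. In them, $\xi,\xi'$ are $\mcG_s$-measurable random paths and $\nu$ is a $\mcG_s$-measurable element of $D^\kappa$.
\begin{enumerate}[(E1)]
\item $\E\|X^{s,\xi,\nu,\alpha}-X^{s,\xi',\nu,\alpha}\|_1\le C\,\E\|\xi-\xi'\|_s$, where $C$ depends only on $K_\kappa$.
\item $\E[f(X^{s,\xi,\nu,\alpha})\mid\mcG_s]\le\mcE_s^\nu[f](\xi)$ for every $\alpha\in\mcA$.
\item There are right-continuous step controls $\alpha^{j,s}$, $j\ge1$, depending only on the increments of $B$ after $s$, to which the supremum defining $\mcE_s^\vv$ may be restricted. The law of $X^{s,\omega,\vv,\alpha^{j,s}}$ is Borel in $(s,\omega,\vv)$. Evaluated at $(\omega,\vv)=(\xi,\nu)$, it is the conditional law of $X^{s,\xi,\nu,\alpha^{j,s}}$ given $\mcG_s$.
\item $\mcE^\vv_s[\mcE^\vv_t[f]]=\mcE^\vv_s[f]$ for $s\le t$.
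\end{enumerate}
Here (E1) follows from the inequalities of Doob and Gr\"onwall, and (E2) from freezing the Brownian path up to time $s$, as in \cite{CTT}. For (E3), take a countable family of step controls that is dense in $\mcA$ for convergence in measure \cite[Section~3.2]{Krylov}, and shift it to $[s,1]$. The solution depends continuously on the control because $\sigma$ is continuous in $a$, and Picard iteration gives the measurability. Finally, (E4) follows from (E2) and from pasting the controls of (E3) at time $t$.

\section{Games without a value}\label{sec:no}

\begin{thm}\label{thm:sharp}
Let $\eps>0$, and let $(\mcB,L)$ be either $(\mcA_c,L_-)$ or $(\mcA,L_+)$. There is a game satisfying Assumption~\ref{ass:H} with rate $L$ for which
\begin{align*}
V^-(\mcB)\le\eps\qquad\text{and}\qquad V^+(\mcB)\ge V^+(\mcA_c)\ge1-\eps .
\end{align*}
In this game $d=2$, $A$ is a compact line segment in $[1,2]^2$, $\sigma(t,\omega,\vv,a)=\diag(a)$, $U$ is a singleton, $c\equiv\eps$ and $0\le\varphi\le1$.
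\end{thm}

The proof rests on three lemmas. In this section the state does not depend on $u$, and we write $X^\alpha=\int_0^\cdot\diag(\alpha_s)dB_s$. Put $h_n:=4^{-n}$. The $n$th test is completed at time $2h_n$, and a failure can be exploited during $(2h_n,4h_n)$.

\begin{defn}
A \emph{test sequence} for $(\mcB,L)$ is a sequence of maps $g_n:\Omega\to[0,1]$, $n\ge2$, with the following properties.
\begin{enumerate}[(T1)]
\item $|g_n(\omega)-g_n(\omega')|\le CL(4h_n)\|\omega-\omega'\|_{2h_n}$, with $C$ independent of $n$.
\item For each $\alpha\in\mcB$, almost surely $g_n(X^\alpha)=1$ for infinitely many $n$.
\item There is a summable sequence $(p_n)$ such that, for every $M$, some $\alpha^M\in\mcA_c$ equals $a_0$ on $[0,h_M)$ and satisfies $\Prob[g_n(X^{\alpha^M})>0]\le p_n$ for $2\le n\le M$.
\end{enumerate}
\end{defn}

Given a test sequence and $\eps>0$, choose $n_0\ge2$ with $\sum_{n\ge n_0}p_n\le\eps$ and set
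\begin{align}\label{eq:g}
\chi_n(t):=\Big(1-\frac{|t-3h_n|}{h_n}\Big)^+,\qquad g(t,\omega):=\sum_{n\ge n_0}\chi_n(t)g_n(\omega).
\end{align}
At most one term of the sum is non-zero. For a stopping rule $\tau$ we write $g_\tau(\omega):=g(\tau(\omega),\omega)$, which is $\mcF_\tau$-measurable.

\begin{lem}\label{lem:tests}
\begin{enumerate}[(i)]
\item For each $\alpha\in\mcB$ there are stopping rules $\tau^M$, with values in $(0,\frac14]\cup\{1\}$, such that $\Prob[g_{\tau^M}(X^\alpha)=1]\to1$ as $M\to\infty$.
\item For each stopping rule $\tau$ we have $\inf_{\alpha\in\mcA_c}\Prob[g_\tau(X^\alpha)>0]\le\eps$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\tau^M$ be the smallest $3h_n$ with $n_0\le n\le M$ and $g_n=1$, or $1$ if there is none. The claim follows from (T2).

(ii) We have $g(0,\cdot)=0$, and $\chi_n$ vanishes on $[h_M,1]$ when $n>M$. Hence
\begin{align*}
\{g_\tau>0\}\subset\{0<\tau\le h_M\}\cup\bigcup_{n=n_0}^M\{g_n>0\}.
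\end{align*}
The first event on the right belongs to $\mcF_{h_M}$. Its probability under the law of $X^{\alpha^M}$ is therefore the same as under the law of $X^{a_0}$, and so tends to zero as $M\to\infty$. By (T3), the remaining union has probability at most $\eps$.
\end{proof}

\begin{lem}\label{lem:khinchin}
For $A=\{(a,3-a):1\le a\le2\}$ there is a test sequence for $(\mcA_c,L_-)$.
\end{lem}

\begin{proof}
Let $i(n)=1$ for odd $n$ and $i(n)=2$ for even $n$. With superscripts denoting coordinates, put
\begin{align*}
Z_n(\omega):=\frac{|\omega^{i(n)}_{2h_n}-\omega^{i(n)}_{h_n}|}{\sqrt{2h_n\log n}},\qquad g_n:=(10Z_n-11)^+\wedge1 .
\end{align*}
Since $\log\log(1/h_n)\sim\log n$, (T1) holds.

For (T3), on each interval $[h_n,2h_n)$ with $2\le n\le M$, let $\alpha^M$ be the endpoint of $A$ whose coordinate $i(n)$ equals $1$. Let $\alpha^M=a_0$ elsewhere. Since $g_n>0$ means $Z_n>1.1$, the Gaussian tail bound gives $p_n=2n^{-1.21}$.

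For (T2), let $\alpha\in\mcA_c$ and $X=X^\alpha$. The vector $\alpha_0$ is almost surely constant, and $\alpha_0^i\ge3/2$ for some $i$. By right-continuity, the martingale $X^i-\alpha_0^iB^i$ has quadratic variation $o(t)$ as $t\downarrow0$. By time change and Khinchin's law, it is $o(\sqrt{t\log\log(1/t)})$. Thus $Z_n(X)=\alpha_0^iZ_n(B)+o(1)$ along the $n$ with $i(n)=i$.

The events $\{Z_n(B)>0.9\}$ are independent and have probability at least $n^{-0.9}$ for large $n$. By the Borel--Cantelli lemma, infinitely many of those with $i(n)=i$ occur. Hence $\limsup_nZ_n(X)\ge1.35$, while $g_n=1$ as soon as $Z_n\ge1.2$.
\end{proof}

\begin{lem}\label{lem:tsirelson}
For $A=[1,2]\times\{1\}$ and $a_0=(1,1)$ there is a test sequence for $(\mcA,L_+)$.
\end{lem}

\begin{proof}
\textbf{Step 1.} We define the tests. By Chernoff's bound there is a $c_0>0$ such that a standard Gaussian vector $G$ in $\R^m$ satisfies
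\begin{align*}
\Prob\big[\,\big||G|/\sqrt m-1\big|>1/8\big]\le2e^{-c_0m}.
\end{align*}
Let $m_n:=\lceil(2/c_0)\log n\rceil$, and fix an infinite set $\mathcal N$ of indices so sparse that $\sum_{n\in\mathcal N}m_n^{-1/2}<\infty$.

Divide $[h_n,2h_n]$ into $m_n$ equal parts. Let $Q_n(\omega)$ be $h_n^{-1/2}$ times the Euclidean norm of the vector of increments of $\omega^1$ over these parts. With $\Theta(x):=(-1)\vee x\wedge1$, put
\begin{align*}
\xi_n:=\Theta(4Q_n-6),\qquad
\zeta_n(\omega):=\begin{cases}\Theta\big(\sqrt{m_n/h_n}\,(\omega^2_{2h_n}-\omega^2_{h_n})\big),&n\in\mathcal N,\\ 1,&n\notin\mathcal N,\end{cases}
\end{align*}
and
\begin{align*}
g_n:=1-(\xi_n\xi_{n+1}\zeta_{n+1})^+ .
\end{align*}
Thus $\xi_n$ reads a sign from the volatility of the first coordinate, and $g_n$ checks the equation $\xi_n=\xi_{n+1}\zeta_{n+1}$. Both $\xi_n$ and $\zeta_n$ are Lipschitz for $\|\cdot\|_{2h_n}$ with constant $8\sqrt{m_n/h_n}$. This gives (T1).

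\textbf{Step 2.} We verify (T3). The second coordinate of $X^\alpha$ is always $B^2$, so $\zeta_n(X^\alpha)=\zeta_n(B)$. Define signs by $e_{M+1}:=-1$ and $e_n:=e_{n+1}\sgn\zeta_{n+1}(B)$ for $2\le n\le M$, where $\sgn0:=1$. Each $e_n$ is $\mcG_{h_n}$-measurable.

Let $\alpha^M=((3+e_n)/2,1)$ on $[h_n,2h_n)$ for $2\le n\le M+1$, and let $\alpha^M=a_0$ elsewhere. This is a step control that equals $a_0$ on $[0,h_M)$. Given $\mcG_{h_n}$, the variable $Q_n(X^{\alpha^M})$ lies within $1/4$ of $(3+e_n)/2$ except with probability $2n^{-2}$, and then $\xi_n(X^{\alpha^M})=e_n$. Also, $\Prob[|\zeta_n(B)|<1]\le m_n^{-1/2}$ for $n\in\mathcal N$. Hence (T3) holds with
\begin{align*}
p_n=4n^{-2}+m_{n+1}^{-1/2}\ett_{\mathcal N}(n+1).
\end{align*}

\textbf{Step 3.} We verify (T2). Fix $\alpha\in\mcA$ and $l\ge2$, write $X=X^\alpha$, and let
\begin{align*}
E:=\{g_n(X)<1\text{ for all }n\ge l\},\qquad F:=\ett_E\,\sgn\xi_l(X).
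\end{align*}
It suffices to show that $\Prob[E]=0$. On $E$, the products $\xi_n\xi_{n+1}\zeta_{n+1}$ are positive for all $n\ge l$. Therefore, for $n>l$,
\begin{align}\label{eq:parity}
F=\sgn\xi_{n+1}(X)\prod_{j=l+1}^{n+1}\sgn\zeta_j(B)\qquad\text{on }E.
\end{align}
For $n\in\mathcal N$ with $n>l$, let $R_n:\Omega\to\Omega$ reverse the signs of the increments of $\omega^2$ within $[h_n,2h_n]$ and keep all other increments. This map preserves $\Prob$. It changes the sign of $\zeta_n(B)$ and leaves the other $\zeta_j(B)$ unchanged. It also leaves the $\mcG_{h_n}$-measurable variable $\xi_{n+1}(X)$ almost surely unchanged. By \eqref{eq:parity}, $F\circ R_n=-F$ almost surely on $E\cap R_n^{-1}E$. Hence $\E[F\cdot(F\circ R_n)]\le0$.

On the other hand, $R_n\omega\to\omega$ uniformly on $[0,1]$ for every $\omega$. Bounded continuous functions are dense in $L^2(\Prob)$, and composition with $R_n$ is an isometry of $L^2(\Prob)$. It follows that $F\circ R_n\to F$ in $L^2(\Prob)$. Thus $\Prob[E]=\E[F^2]\le0$.
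\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take the test sequence of Lemma~\ref{lem:khinchin} or Lemma~\ref{lem:tsirelson}, and set
\begin{align*}
\varphi(\omega,\emptyset):=1,\qquad\varphi(\omega,\vv):=1-g(t_1,\omega)\quad(\vv\ne\emptyset),\qquad c\equiv\eps .
\end{align*}
If $\chi_n(t_1)>0$, then $L(t_1)\ge L(4h_n)$. So (T1) gives Assumption~\ref{ass:H} with $\rho_\kappa(x)=Cx\wedge1$.

The total cost of any $u$ is at least $1-g_{\tau_1}$. Lemma~\ref{lem:tests}(ii) therefore gives $V^+(\mcA_c)\ge1-\eps$.

Let $S$ be a strategy, and apply Lemma~\ref{lem:tests}(i) to $\alpha=S(\emptyset)$. Let $u^M$ intervene only at $\tau^M$. Since $u^M_{\tau^M-}=\emptyset$, the states under $S(u^M)$ and under $\alpha$ have the same law on $\mcF_{\tau^M}$. Hence
\begin{align*}
J(u^M,S(u^M))\le\eps+\Prob[g_{\tau^M}(X^\alpha)<1]\longrightarrow\eps .
\end{align*}
This shows that $V^-(\mcB)\le\eps$.
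\end{proof}

\section{Value of the game below Khinchin's rate}\label{sec:K}

\begin{thm}\label{thm:K}
Let Assumption~\ref{ass:H} hold with a rate $L$ such that $L(t)/L_-(t)\to0$ as $t\downarrow0$. Then
\begin{align*}
V^-(\mcA_c)=V^+(\mcA_c)=V^-(\mcA)=V^+(\mcA).
\end{align*}
\end{thm}

The preparatory results in this section hold for every rate $L$, and we use them again in Section~\ref{sec:C}. We fix $k\ge1$ and consider lists $\vv\in D^\kappa$ with $\kappa\le k$. Constants may depend on $k$.

Since the data are not continuous in $\vv$, we cannot restrict the interventions to a fixed grid. Instead we optimize over all finite sets $\pi\subset[0,1)\times U$, which we call \emph{menus}. Let $t^\pi$ be the first time strictly after $t$ that occurs in $\pi$, or $1$ if there is none. Put $Y^{\vv,\pi}_1:=\varphi(\cdot,\vv)$ and, for $t_\kappa\le t<1$,
\begin{align}\label{eq:rec}
Y^{\vv,\pi}_t:=\mcE^\vv_t\big[Y^{\vv,\pi}_{t^\pi}\big]\wedge\min_{b:\,(t,b)\in\pi}\big\{c(\cdot,\vv\circ(t,b))+Y_t^{\vv\circ(t,b),\pi}\big\}.
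\end{align}
The second term is omitted if $\kappa=k$ or if there is no such $b$. We define
\begin{align*}
Y^\vv_t:=\inf_\pi Y_t^{\vv,\pi},\qquad Y:=Y^\emptyset,\qquad\mcE:=\mcE^\emptyset .
\end{align*}
The functions $Y^\vv_t$ are bounded by $C_0$ and depend only on the path up to time $t$. In particular, $Y_0$ is a number. We write $\Lambda(t,\vv):=L(\vv)$ for $\vv\ne\emptyset$, and $\Lambda(t,\emptyset):=L(t)$ for $t>0$.

\begin{lem}\label{lem:Y}
The map $(t,\omega,\vv)\mapsto Y^\vv_t(\omega)$ is universally measurable and has the following properties.
\begin{enumerate}[(i)]
\item There is a modulus $w$ such that $|Y^\vv_t(\omega)-Y^\vv_t(\omega')|\le w(\Lambda(t,\vv)\|\omega-\omega'\|_t)$ whenever $(t,\vv)\neq(0,\emptyset)$.
\item $Y^\vv_s\le\mcE^\vv_s[Y^\vv_t]$ for $t_\kappa\le s<t\le1$.
\item $Y^\vv_t\le c(\cdot,\vv\circ(t,b))+Y_t^{\vv\circ(t,b)}$ for $\kappa<k$, $t_\kappa\le t<1$ and $b\in U$.
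\item $V^+(\mcA)\le Y_0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We need a version of (E1) that can be iterated without loss. We use a functional of the kind that appears in pathwise proofs of Doob's inequality \cite{ABPST}:
\begin{align*}
\Psi_t(x):=\|x\|_t^2-2\|x\|_t|x_t|+2|x_t|^2\in\big[\tfrac12\|x\|_t^2,\|x\|_t^2\big].
\end{align*}
Let $x=X^{s,\omega,\vv,\alpha}-X^{s,\omega',\vv,\alpha}$ and $K:=\max_{\kappa\le k}K_\kappa$. The process $\|x\|_t$ increases only when it equals $|x_t|$. On $[s,1]$ we therefore have
\begin{align*}
d\big(\|x\|_t^2-2\|x\|_t|x_t|\big)=-2\|x\|_t\,d|x_t| .
\end{align*}
As $|x|$ is a submartingale on $[s,1]$, it follows that
\begin{align*}
\E\Psi_t(x)\le\Psi_s(\omega-\omega')+2K^2\int_s^t\E\|x\|_r^2\,dr .
\end{align*}
Gr\"onwall's lemma gives $\E\Psi_t(x)\le e^{4K^2(t-s)}\Psi_s(\omega-\omega')$. Hence $q_t:=(2e^{4K^2(1-t)}\Psi_t)^{1/2}$ satisfies $\|\cdot\|_t\le q_t\le C\|\cdot\|_t$ and $\E q_t(x)\le q_s(\omega-\omega')$.

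Let $\rho:=\rho_0+\dots+\rho_k$. Every list $\vv'$ met in the recursion \eqref{eq:rec} started from $(t,\vv)$ has $L(\vv')\le\Lambda(t,\vv)$. Backward induction and Jensen's inequality now give
\begin{align*}
|Y^{\vv,\pi}_t(\omega)-Y^{\vv,\pi}_t(\omega')|\le(k-\kappa+1)\,\rho\big(\Lambda(t,\vv)\,q_t(\omega-\omega')\big).
\end{align*}
This shows that \eqref{eq:rec} is well defined. The bound does not depend on $\pi$, so (i) follows.

(ii) and (iii). By \eqref{eq:rec} and (E4), $Y^{\vv,\pi}_s\le\mcE_s^\vv[Y^{\vv,\pi}_t]$ for all $s<t$. Backward induction then shows that $Y^{\vv,\pi}_t$ does not increase when $\pi$ is enlarged. Adding $(t,b)$ to a menu yields (iii).

For fixed $(t,\vv)$ with $t>0$, the family $(Y^{\vv,\pi}_t)_\pi$ is equicontinuous and directed downwards. Since $\Omega$ is separable, some sequence from this family converges to $Y_t^\vv$ uniformly on compact sets. The laws of $X^{s,\omega,\vv,\alpha}$, $\alpha\in\mcA$, are tight. We may therefore pass to the limit under $\mcE_s^\vv$, which proves (ii).

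(iv) Let $u$ follow a minimizing choice in \eqref{eq:rec}, with ties broken in a fixed order. Then $u\in\mcU$. By (E2) and backward induction, $J(u,\alpha)\le Y_0^{\emptyset,\pi}$ for all $\alpha\in\mcA$.

Finally, list the menus with at most $n$ elements as $n$-tuples. By (E3) and induction, $Y^{\vv,\pi}_t(\omega)$ is Borel in $(t,\omega,\vv,\pi)$. The infimum over $\pi$ and $n$ is lower semianalytic \cite[Proposition~7.47]{BS}, and hence universally measurable.
\end{proof}

We next describe how nature plays between interventions. Let $\theta$ be a stopping time, and let $(\xi,\nu)$ be a $\mcG_\theta$-measurable path and list. Assume that the times in $\nu$ are at most $\theta$, and that $\theta>0$ if $\nu=\emptyset$. For $n\ge1$, put $s_i=i/n$.

The \emph{$n$-grid rule} constructs a control $\alpha$ on $[\theta,1]$, together with $X=X^{\theta,\xi,\nu,\alpha}$, as follows. It uses $a_0$ until the first grid point $s_i\ge\theta$. On each later interval $[s_i,s_{i+1})$ it uses $\alpha^{j,s_i}$, where $j$ is the least index that attains $\mcE^\nu_{s_i}[Y^\nu_{s_{i+1}}](X)$ to within $n^{-2}$. By (E3) and Lemma~\ref{lem:Y}, this index is a universally measurable function of $(X_{\cdot\wedge s_i},\nu)$. The rule therefore gives an adapted \cadlag{} control.

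\begin{lem}\label{lem:grid}
For all $\eps>0$ and $\Lambda\ge1$ there is an $n=n(\eps,\Lambda)$ such that, under the $n$-grid rule and for every stopping time $\tau\ge\theta$,
\begin{align*}
\E[Y^\nu_\tau(X)\mid\mcG_\theta]\ge Y^\nu_\theta(X)-\eps\qquad\text{on }\{\Lambda(\theta,\nu)\le\Lambda\}.
\end{align*}
\end{lem}

\begin{proof}
We work on the stated event and write $y_t:=Y_t^\nu(X)$. Let
\begin{align*}
O:=\sup\{|X_t-X_s|:\ s,t\in[\theta,1],\ |t-s|\le1/n\}.
\end{align*}
The Burkholder--Davis--Gundy inequality gives $\E[O^4\mid\mcG_\theta]\le C/n$. Put $e_n:=w(C\Lambda n^{-1/4})$, with $C$ large, and $\gamma:=w(\Lambda O)+e_n$. Then $\E[\gamma\mid\mcG_\theta]\le2e_n$.

For $\theta\le s<t\le s+1/n$, Lemma~\ref{lem:Y}(i) and (ii) give, path by path,
\begin{align}\label{eq:onesided}
y_s\le\mcE^\nu_s[Y^\nu_t](X)\le Y^\nu_t(X_{\cdot\wedge s})+e_n\le y_t+\gamma .
\end{align}
This one-sided bound takes the place of continuity in time.

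Let $\Delta_i:=\ett_{\{\theta\le s_i\}}(y_{s_{i+1}}-\E[y_{s_{i+1}}\mid\mcG_{s_i}])$ for $i<n$, and let $\Delta_n:=0$. Comparing $y_{s_{i+1}}$ with $Y^\nu_{s_{i+1}}(X_{\cdot\wedge s_i})$ shows that $|\Delta_i|\le\gamma$. By the choice of the control and Lemma~\ref{lem:Y}(ii), we have $y_{s_{i+1}}\ge y_{s_i}+\Delta_i-n^{-2}$ when $s_i\ge\theta$.

Sum these inequalities between the first and last grid points in $[\theta,\tau]$, and use \eqref{eq:onesided} on the two remaining pieces. If there is no such grid point, use \eqref{eq:onesided} once. After adding the last $\Delta_i$, at the price of a further $\gamma$, we obtain
\begin{align*}
y_\tau\ge y_\theta+\sum_i\ett_{\{s_i\le\tau\}}\Delta_i-3\gamma-1/n .
\end{align*}
Since $\{s_i\le\tau\}\in\mcG_{s_i}$, the sum has conditional mean zero given $\mcG_\theta$. It remains to choose $n$ with $6e_n+1/n\le\eps$.
\end{proof}

The lemma covers every stage of the game except the one that starts from $(0,\emptyset)$. The following proposition reduces the existence of a value to that stage.

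\begin{prop}\label{prop:reduce}
Let $\mcB\in\{\mcA,\mcA_c\}$. Suppose that for all $k\ge1$ and $\eps>0$ there is an $\alpha^*\in\mcB$ such that
\begin{align}\label{eq:start}
\E[Y_\tau(X^{\emptyset,\alpha^*})]\ge Y_0-\eps\qquad\text{for all stopping times }\tau.
\end{align}
Then $V^-(\mcB)=V^+(\mcB)=V^+(\mcA)$.
\end{prop}

\begin{proof}
Fix $k$ and $\eps$. We define $S(u)$ together with the state $X$, writing $\theta_0=0$ and $\theta_j=\tau_j(X)$. Nature uses $\alpha^*$ before $\theta_1$. At each $\theta_j<1$ with $1\le j\le k$, she starts the $n$-grid rule with $\nu=[u]_j$ and $n=n(\eps,\lceil L(\nu)\rceil)$. From $\theta_{k+1}$ on she uses $a_0$. There are finitely many pieces, so $S(u)\in\mcB$.

For two impulse controls $u$ and $\tilde u$, pathwise uniqueness shows that the states coincide up to the first time at which the interventions differ. If $u_{\tau-}=\tilde u_{\tau-}$, then by Galmarino's test this time is not earlier than $\tau(X)$. Hence $S$ is a strategy.

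For $0\le j\le k$, put
\begin{align*}
R_j:=Y^{[u]_j}_{\theta_j}(X)+\sum_{i=1}^{j\wedge N}c(X,[u]_i),\qquad R'_j:=Y^{[u]_j}_{\theta_{j+1}}(X)+\sum_{i=1}^{j\wedge N}c(X,[u]_i).
\end{align*}
By \eqref{eq:start} and Lemma~\ref{lem:grid}, $\E R'_j\ge\E R_j-\eps$. By Lemma~\ref{lem:Y}(iii), $R_{j+1}\ge R'_j$ for $j<k$. Thus $\E R'_k\ge Y_0-(k+1)\eps$.

On $\{N\le k\}$, the variable $R'_k$ is the total cost. On $\{N>k\}$, it exceeds the total cost by at most $2C_0$. As in \cite[Lemma~4.1]{P22}, either $J(u,S(u))\ge C_0\ge Y_0$, or $\delta\,\E N\le2C_0$ and hence $\Prob[N>k]\le2C_0/(\delta k)$. In both cases, Lemma~\ref{lem:Y}(iv) gives
\begin{align*}
J(u,S(u))\ge V^+(\mcA)-(k+1)\eps-\frac{4C_0^2}{\delta k}.
\end{align*}
Letting $\eps\to0$ and then $k\to\infty$, we get $V^-(\mcB)\ge V^+(\mcA)\ge V^+(\mcB)\geq V^-(\mcB)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:K}]
Let $X=X^{\emptyset,a_0}$ and let $\mathbf 0$ be the zero path. For $s>0$, Lemma~\ref{lem:Y} gives
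\begin{align*}
Y_0\le\mcE_0[Y_s]\le Y_s(\mathbf 0)+w(CL(s)\sqrt s)\le Y_s(X)+r_s,
\end{align*}
where $r_s:=w(CL(s)\sqrt s)+w(L(s)\|X\|_s)$. By time change and Khinchin's law, $\|X\|_s=O(1/L_-(s))$ almost surely. Hence $r_s\to0$ as $s\downarrow0$. Since $w$ is bounded, we can choose $t>0$ with $\E\sup_{0<s\le t}r_s\le\eps/2$.

Let $\alpha^*\in\mcA_c$ equal $a_0$ before $t$ and then follow the grid rule with $n=n(\eps/2,L(t))$. Write
\begin{align*}
Y_\tau=Y_{\tau\wedge t}+(Y_{\tau\vee t}-Y_t).
\end{align*}
Along $X^{\emptyset,\alpha^*}$, the first term has mean at least $Y_0-\eps/2$. By Lemma~\ref{lem:grid}, the second has mean at least $-\eps/2$. So \eqref{eq:start} holds, and Proposition~\ref{prop:reduce} applies to both $\mcA_c$ and $\mcA$.
\end{proof}

\section{Value of the game below Chung's rate}\label{sec:C}

\begin{thm}\label{thm:C}
Let Assumption~\ref{ass:H} hold with a rate $L$ such that $L(t)/L_+(t)\to0$ as $t\downarrow0$. Suppose that there is a $\lambda>0$ with $\sigma\sigma^\top(t,\omega,\emptyset,a)\ge\lambda I$ for all $(t,\omega,a)$. Then $V^-(\mcA)=V^+(\mcA)$.
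\end{thm}

We keep the notation of Section~\ref{sec:K} and assume the hypotheses of the theorem. In this section $X$ stands for $X^{\emptyset,\alpha}$ with $\alpha\in\mcA$, and no constant depends on $\alpha$. For an absolutely continuous $f\in\Omega$, let $H(f):=\int_0^1|\dot f_s|^2ds$.

The first lemma says that, under any control, the state is close to some path of moderate energy. The second says that, under any control, the state has a reasonable chance of following any given such path.

\begin{lem}\label{lem:approx}
There is a constant $C_1$ such that the following holds for all $t\in(0,1]$ and $m\ge1$. With probability at least $1-1/m$, there is an $f\in\Omega$ with $H(f)\le C_1m$ and $\|X-f\|_t\le2\sqrt{t/m}$.
\end{lem}

\begin{proof}
Let $r=\sqrt{t/m}$ and $T_0=0$, and let $T_i$ be the first time after $T_{i-1}$ at which $|X-X_{T_{i-1}}|=r$, with $\inf\emptyset=\infty$. Put $Z_i:=r^2/(T_i-T_{i-1})$ if $T_i<\infty$, and $Z_i:=0$ otherwise.

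The Burkholder--Davis--Gundy inequality with exponent $6$ gives $\Prob[Z_i\ge z\mid\mcG_{T_{i-1}\wedge1}]\le Cz^{-3}$. Hence $\E[Z_i^2\mid\mcG_{T_{i-1}\wedge1}]\le K^2$ for some constant $K\ge1$. Let $n=\lceil3Km\rceil$. By Chebyshev's inequality for the compensated sum, the event $\{\sum_{i\le n}Z_i\le2Kn\}$ has probability at least $1-1/n$.

On this event, either $T_n=\infty$ or, by the Cauchy--Schwarz inequality,
\begin{align*}
T_n=r^2\sum_{i\le n}Z_i^{-1}\ge\frac{r^2n}{2K}>t.
\end{align*}
Let $f$ interpolate $X$ linearly at the times $T_i\le t$ and be constant after the last of them. Then $\|X-f\|_t\le2r$ and $H(f)\le\sum_{i\le n}Z_i\le8K^2m$.
\end{proof}

The next lemma is a quantitative form of the support theorem \cite{SV}, proved with the usual barrier function.

\begin{lem}\label{lem:tube}
There is a constant $C_2>0$ such that, for $0\le s<t\le1$, $r>0$ and $f\in\Omega$ with $H(f)<\infty$,
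\begin{align*}
\Prob\big[\|X-f\|_t\le r\mid\mcG_s\big]\ge\tfrac12\exp\big(-C_2(t/r^2+H(f))\big)\qquad\text{on }\{\|X-f\|_s\le r/2\}.
\end{align*}
\end{lem}

\begin{proof}
Put $z=(X-f)/r$, $q=1-|z|^2$ and $\Sigma=\sigma\sigma^\top$. As long as $q>0$, It\^o's formula and Young's inequality show that $q^2$ has drift
\begin{align*}
\frac{4z^\top\Sigma z-2q\tr\Sigma}{r^2}+\frac{4q\,z\cdot\dot f}{r}
\ \ge\ \frac{2\lambda-2(\lambda+C_0^2)q}{r^2}-\frac{2q^2|\dot f|^2}{\lambda}
\ \ge\ -C_2\big(r^{-2}+|\dot f|^2\big)q^2 .
\end{align*}
The last step uses $2\lambda-2x\ge-x^2/(2\lambda)$. Consequently, the process $q^2\exp(C_2\int_s^\cdot(r^{-2}+|\dot f|^2))$, stopped at the first zero of $q$ after $s$, is a bounded submartingale. It starts from a value of at least $9/16$. At time $t$ it is at most $\exp(C_2(t/r^2+H(f)))$, and it vanishes unless $\|X-f\|_t\le r$.
\end{proof}

By Lemma~\ref{lem:Y}(ii) and (E4), the function $t\mapsto\mcE_0[Y_t]$ is non-decreasing, and
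\begin{align*}
y:=\lim_{t\downarrow0}\mcE_0[Y_t]\ge Y_0 .
\end{align*}
The key step is to find windows in which nature loses little whatever she does, and which are long enough to make the earlier path negligible.

\begin{lem}\label{lem:window}
For every $\eta>0$ there are arbitrarily small times $0<t'<t$ such that $L(t)\sqrt{t'}\le\eta$ and
\begin{align*}
\E[Y_\tau(X)]\ge y-4\eta
\end{align*}
for every $\alpha\in\mcA$ and every stopping time $\tau$ with values in $[t',t]$.
\end{lem}

\begin{proof}
For a large integer $M$, put
\begin{align*}
m:=\frac{\log M}{2C_2(1+C_1)},\qquad l:=\lceil\sqrt m\,\rceil,\qquad n:=\Big\lfloor\frac M{2l}\Big\rfloor,
\end{align*}
and consider the windows
\begin{align*}
W_i:=\big[2^{(2i-1)l-2M},\,2^{2il-2M}\big]\subset\big[2^{-2M},2^{-M}\big],\qquad1\le i\le n.
\end{align*}
On $[2^{-2M},2^{-M}]$ we have $\log\log(1/s)\le\log(2M)$. The hypothesis $L=o(L_+)$ therefore gives
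\begin{align}\label{eq:small}
\sup_{2^{-2M}\le s\le2^{-M}}L(s)\sqrt{s/m}\longrightarrow0\qquad\text{as }M\to\infty.
\end{align}
We take $M$ so large that $w(3L(s)\sqrt{s/m})\le\eta$ on this interval. Call $W_i$ \emph{safe} if $Y_s(f)\ge y-2\eta$ for all $s\in W_i$ and all $f$ with $H(f)\le C_1m$.

\textbf{Step 1.} We show that some window is safe when $M$ is large. Suppose not. Then there are $s_i\in W_i$ and $f_i$ with $H(f_i)\le C_1m$ and $Y_{s_i}(f_i)<y-2\eta$. With $s_0:=2^{-2M}$, we have $s_{i-1}\le2^{-l}s_i$. Put $r_i:=\sqrt{s_i/m}$ and
\begin{align*}
E_i:=\{\|X-f_i\|_{s_i}\le r_i\},\qquad F_i:=\{\|X\|_{s_{i-1}}\le r_i/4\}.
\end{align*}
On $E_i$ we have $Y_{s_i}(X)\le y-\eta$. For large $M$,
\begin{align*}
\|f_i\|_{s_{i-1}}\le\sqrt{C_1ms_{i-1}}\le\sqrt{C_1}\,m\,2^{-l/2}r_i\le r_i/4 .
\end{align*}
Lemma~\ref{lem:tube} then shows that, on $F_i$,
\begin{align*}
\Prob[E_i\mid\mcG_{s_{i-1}}]\ge\tfrac12e^{-C_2(1+C_1)m}=\tfrac12M^{-1/2}=:p .
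\end{align*}
By the exponential inequality for continuous martingales, $\Prob[F_i^c]\le C\exp(-2^l/(Cm))\le M^{-2}$ for large $M$. The probability $\beta_i$ that none of $E_1,\dots,E_i$ occurs thus satisfies $\beta_i\le(1-p)\beta_{i-1}+M^{-2}$. Hence $\beta_n\le e^{-pn}+1/M$, which tends to zero as $M\to\infty$, uniformly in $\alpha$.

Let $\tau$ be the first $s_i$ for which $E_i$ occurs, or $1$ if there is none. For large $M$ we obtain $\E[Y_\tau(X)]<y-\eta/2$ for every $\alpha$.

Now choose $\alpha$ on $[0,s_0)$ so that $\E[Y_{s_0}(X)]\ge y-\eta/4$, which is possible because $\mcE_0[Y_{s_0}]\ge y$. Continue with the grid rule for the error $\eta/4$ and $\Lambda=L(s_0)$. Lemma~\ref{lem:grid} gives $\E[Y_\tau(X)]\ge y-\eta/2$, a contradiction.

\textbf{Step 2.} Let $[t',t]$ be a safe window, so that $t'=2^{-l}t$. Apply Lemma~\ref{lem:approx} at the times $2^{-j}t$ for $0\le j<l$. Outside an event of probability $l/m$, there is for each $s\in[t',t]$ an $f$ with $H(f)\le C_1m$ and $\|X-f\|_s\le2\sqrt{2s/m}\le3\sqrt{s/m}$. Then $Y_s(X)\ge y-3\eta$ throughout the window. Therefore, for large $M$,
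\begin{align*}
\E[Y_\tau(X)]\ge y-3\eta-2C_0\,l/m\ge y-4\eta .
\end{align*}
Finally, \eqref{eq:small} gives $L(t)\sqrt{t'}\le2^{-l/2}\sqrt m$ for large $M$, and this bound tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
By (E1) and the boundedness of $\sigma$, there is a constant $C_3$ with the following property. If two controls agree on $[s,t)$, then the corresponding states satisfy
\begin{align}\label{eq:forget}
\E\|X-X'\|_t\le C\,\E\|X-X'\|_s\le C_3\sqrt s .
\end{align}
Let $\eta_j:=2^{-j}\eps$ and $t'_0:=1$. By Lemma~\ref{lem:window} and the definition of $y$, we can choose times $0<t'_j<t_j<t'_{j-1}$, $j\ge1$, tending to zero, such that:
\begin{enumerate}[(a)]
\item $\E[Y_\tau(X)]\ge y-\eta_j$ for all controls and all $[t'_j,t_j]$-valued stopping times $\tau$;
\item $\mcE_0[Y_{t'_j}]\le y+\eta_j$;
\item $w\big(C_3L(t_j)(t'_j)^{1/2}\big)\le\eta_j$.
\end{enumerate}
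Let $\alpha^{(j)}$ equal $a_0$ on $[0,t_j)$ and then follow the grid rule with $n=n(\eta_j,L(t_j))$. Let $X^{(j)}$ be its state. Each $\alpha^{(j)}$ is defined without reference to the others, so
\begin{align*}
\alpha^*_t:=\alpha^{(j)}_t\quad\text{for }t\in[t'_j,t'_{j-1}),\qquad\alpha^*_0=\alpha^*_1:=a_0,
\end{align*}
defines an element of $\mcA$. Let $X$ be its state.

Fix a stopping time $\tau$, and for $p<q$ put
\begin{align*}
D[p,q]:=\E\big[Y_{(\tau\vee p)\wedge q}(X)-Y_p(X)\big].
\end{align*}
By (a) and (b), $D[t'_j,t_j]\ge-2\eta_j$. For $s\in[t_j,t'_{j-1}]$ we have
\begin{align*}
|Y_s(X)-Y_s(X^{(j)})|\le w\big(L(t_j)\|X-X^{(j)}\|_{t'_{j-1}}\big).
\end{align*}
By \eqref{eq:forget}, Jensen's inequality and (c), the right-hand side has mean at most $\eta_j$. Lemma~\ref{lem:grid}, applied to $X^{(j)}$, now gives $D[t_j,t'_{j-1}]\ge-3\eta_j$.

Summing over $j\le i$ and using (a) once more, we obtain
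\begin{align*}
\E[Y_{\tau\vee t'_i}(X)]\ge\E[Y_{t'_i}(X)]-5\eps\ge y-\eta_i-5\eps .
\end{align*}
Since $\mcG_0$ is trivial, either $\tau=0$ almost surely or $\tau>0$ almost surely. In the first case, $Y_\tau=Y_0$. In the second, $\tau\vee t'_i=\tau$ for all large $i$, and bounded convergence gives $\E[Y_\tau(X)]\ge y-5\eps\ge Y_0-5\eps$. As $k$ and $\eps$ were arbitrary, Proposition~\ref{prop:reduce} completes the proof.
\end{proof}

\begin{rem}
The first game in Theorem~\ref{thm:sharp} satisfies the hypotheses of Theorem~\ref{thm:C}. Its lower value is therefore at least $1-\eps$ with progressively measurable controls, and at most $\eps$ with \cadlag{} controls.
\end{rem}

\section{Application to impulsively controlled path-dependent SDEs}\label{sec:sdg}

\subsection{Problem formulation}

We recall the game of \cite[Section~6]{P22}. Let $\mathbb D$ be the space of $\R^d$-valued \cadlag{} paths, with the convention $x_{0-}=0$. If $x$ has $n<\infty$ jumps in $[0,t]$, we write $\eta_1,\dots,\eta_n$ for their times and $\mathcal J_t(x)$ for the list of their times and sizes. We write $\mcC(x)$ for the path with the jumps removed.

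A jump map $\Gamma:[0,1]\times\mathbb D\times U\to\R^d$ adds impulses to a continuous path through
\begin{align*}
\mcI^\emptyset(\omega):=\omega,\qquad\mcI^{\vv\circ(t,b)}(\omega):=\mcI^\vv(\omega)+\Gamma(t,\mcI^\vv(\omega),b)\ett_{[t,1]} .
\end{align*}
The game is the one in Section~\ref{sec:prel}, with
\begin{align*}
\sigma(t,\omega,\vv,a)&=\bar\sigma(t,\mcI^\vv(\omega),a),\qquad c(\omega,\vv\circ(t,b))=\ell(t,\mcI^\vv(\omega)_t,b),\\
\varphi(\omega,\vv)&=\int_0^1\phi(t,\mcI^\vv(\omega)_t)\,dt+\psi(\mcI^\vv(\omega)_1).
\end{align*}

\subsection{Assumptions}

We take all coefficients to be Borel. Assumption~6.3 of \cite{P22} consists of the following conditions.
\begin{enumerate}[(P1)]
\item $\Gamma$ is progressively measurable. Moreover, if $x$ has the same number $n$ of jumps in $[0,t]$ as $x'$ has in $[0,t']$, then
\begin{align*}
|\Gamma(t,x,b)-\Gamma(t',x',b')|\le C\Big(&\|\mcC(x)_{\cdot\wedge t}-\mcC(x')_{\cdot\wedge t'}\|_1+\sum_{j=1}^n\|\mcC(x)_{\cdot\wedge\eta_j}-\mcC(x')_{\cdot\wedge\eta'_j}\|_1\\
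&+|\mathcal J_t(x)-\mathcal J_{t'}(x')|+|b-b'|\Big).
\end{align*}
\item $\bar\sigma$ is bounded, and $|\bar\sigma(t,x,a)-\bar\sigma(t,x',a)|\le C\|x-x'\|_t$.
\item $\bar\sigma$ is symmetric, positive definite and invertible as a function of $a$. Both $\bar\sigma$ and this inverse preserve progressive measurability and the \cadlag{} property. Moreover, for all $\alpha\in\mcA_c$,
\begin{align*}
\int_0^t|\bar\sigma(s,x,\alpha_s)-\bar\sigma(s,x',\alpha_s)|^2ds\le C\int_0^t|x_s-x'_s|^2ds .
\end{align*}
\item $\phi$, $\psi$ and $\ell$ are bounded, and $\ell\ge\delta>0$. The functions $\psi$ and $\ell$ are uniformly continuous, and $\phi$ is uniformly continuous in the state, uniformly in time.
\end{enumerate}

\subsection{Existence and non-existence of the value}

It is asserted in \cite[Section~6.3]{P22} that the game has a value under (P1)--(P4). The next theorem shows that these conditions are not sufficient.

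\begin{thm}\label{thm:counter}
For every $\eps\in(0,1)$ there are coefficients satisfying (P1)--(P4) for which
\begin{align*}
V^-(\mcA_c)\le V^-(\mcA)\le\eps\qquad\text{and}\qquad V^+(\mcA)\ge V^+(\mcA_c)\ge1-\eps .
\end{align*}
Here $d=2$, $A=[1,2]\times\{1\}$, $\bar\sigma(t,x,a)=\diag(a)$, $U$ is a singleton, $\phi=0$, $\ell$ is constant, and $\psi$ is Lipschitz with values in $[0,1]$.
\end{thm}

\begin{proof}
Take the test sequence of Lemma~\ref{lem:tsirelson}, and define $g$ by \eqref{eq:g} with $\eps/2$ in place of $\eps$. Set
\begin{align*}
\tilde g(t,\omega):=\sum_{n\ge n_0}h_n\chi_n(t)g_n(\omega).
\end{align*}
Then $\tilde g>0$ exactly where $g>0$. The functions $h_n\chi_n$ are $1$-Lipschitz, and the numbers $h_nL_+(4h_n)$ are bounded. Also, $\tilde g(t,\omega)=\tilde g(t,\omega_{\cdot\wedge t})$. Hence
\begin{align}\label{eq:gtilde}
|\tilde g(t,\omega)-\tilde g(t',\omega')|\le|t-t'|+C\|\omega_{\cdot\wedge t}-\omega'_{\cdot\wedge t'}\|_1 .
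\end{align}
Choose $K\ge2$ with $4/K^2\le\eps/2$. Put $\ell\equiv\eps/6$, $\psi(z):=(2K-z^1)^+\wedge1$ and
\begin{align*}
\Gamma(t,x,b):=\begin{cases}(1,0)&\text{if $x$ has no jump in $[0,t]$,}\\ (\tilde g(\eta_1,\mcC(x)),0)&\text{if $x$ has exactly one jump in $[0,t]$,}\\ (3K,0)&\text{otherwise.}\end{cases}
\end{align*}
Condition (P1) follows from \eqref{eq:gtilde}, and (P2)--(P4) are immediate. Under every control, the event $G:=\{|X^1_1|\le K\}$ has probability at least $1-\eps/2$, by Chebyshev's inequality.

Let $u\in\mcU$. On $\{g_{\tau_1}(X)=0\}$, every impulse after the first has size zero, so the number of jumps never reaches two. The total displacement is then at most $1$, and on $G$ the total cost is at least $1$. By Lemma~\ref{lem:tests}(ii), $V^+(\mcA_c)\ge1-\eps$.

Let $S:\mcU\to\mcA$ be a strategy, and take $\tau^M$ from Lemma~\ref{lem:tests}(i) for $\alpha=S(\emptyset)$. Let $u^M$ intervene at the times $\tau^M$, $1/2$ and $3/4$ if $\tau^M<1$, and not at all otherwise. Since $u^M_{\tau^M-}=\emptyset$, the probability of $\{g_{\tau^M}(X)=1\}$ under $S(u^M)$ tends to one. On this event the second impulse is non-zero, so the third has size $3K$, and on $G$ the terminal cost vanishes. Hence
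\begin{align*}
\limsup_{M\to\infty}J(u^M,S(u^M))\le3\cdot\frac\eps6+\frac\eps2=\eps ,
\end{align*}
and $V^-(\mcA)\le\eps$.
\end{proof}

\begin{rem}
The proof of \cite[Proposition~6.4]{P22} applies (P1) to two paths that have undergone equally many interventions. Such paths need not have equally many jumps, and this is the step that fails in our example. The example involves neither simultaneous interventions on the winning side nor small intervention costs that accumulate: $\ell$ is a fixed constant, and three interventions at distinct times suffice.
\end{rem}

Once this mechanism is excluded, condition (P3) can be replaced by continuity in the control.

\begin{thm}\label{thm:repair}
Assume (P1), (P2) and (P4), and let $\bar\sigma$ be continuous in $a$. Suppose that, for each $\vv\in\mcD$, the set of jump times of $\mcI^\vv(\omega)$ does not depend on $\omega$. Then
\begin{align*}
V^-(\mcA_c)=V^+(\mcA_c)=V^-(\mcA)=V^+(\mcA).
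\end{align*}
The same holds if (P1) and the condition on the jump times are replaced by the bound $|\Gamma(t,x,b)-\Gamma(t,x',b)|\le C\|x-x'\|_t$.
\end{thm}

\begin{proof}
We claim that there are constants $\bar K_\kappa$ such that
\begin{align}\label{eq:Ilip}
\|\mcI^\vv(\omega)-\mcI^\vv(\omega')\|_s\le\bar K_\kappa\|\omega-\omega'\|_s\qquad\text{for }\vv\in D^\kappa,\ s\in[0,1].
\end{align}
This is clear for $\kappa=0$. Suppose that it holds for $\kappa$, and let $t\ge t_\kappa$. The paths $x=\mcI^\vv(\omega)$ and $x'=\mcI^\vv(\omega')$ have continuous parts $\omega$ and $\omega'$.

Under the first set of hypotheses, they have the same jump times, of which there are at most $\kappa$. Corresponding jumps differ by at most $2\bar K_\kappa\|\omega-\omega'\|_t$. So (P1) gives $|\Gamma(t,x,b)-\Gamma(t,x',b)|\le C\|\omega-\omega'\|_t$, where $C$ depends on $\kappa$ but not on $\vv$. Under the second set of hypotheses, this bound is immediate. It yields \eqref{eq:Ilip} for $\kappa+1$.

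By \eqref{eq:Ilip}, (P2) and (P4), Assumption~\ref{ass:H} holds with $L\equiv1$. The conclusion follows from Theorem~\ref{thm:K}.
\end{proof}

The condition on the jump times holds if $\Gamma$ does not depend on the path. It also holds if $e\cdot\Gamma>0$ everywhere for some fixed vector $e$. Theorem~\ref{thm:repair} covers degenerate volatilities, as well as volatilities that are bounded Lipschitz functions of the running maximum of the state. The latter do not in general satisfy the $L^2$-Lipschitz condition in (P3).

\end{document}
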